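# Feature Selection in Jointly Trained Sparse Neural Additive Models: A Sharp Smoothness Threshold for the Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse neural additive model (SNAM) gives each feature its own sub-network and selects features through a Group LASSO penalty on the weights. Its support recovery guarantee assumes frozen hidden layers and mutual incoherence. We ask how far incoherence can be weakened when ReLU sub-networks of depth $L\ge2$ are trained jointly, to a global minimum of the penalized squared loss.

Suppose the features have a positive $\alpha$-Hölder density on the unit cube. If $\alpha>2/(2L-1)$, we prove that SNAM, with growing width and a suitable penalty, recovers the support and consistently estimates arbitrary bounded effects, with no incoherence condition. If $\alpha\le2/(2L-1)$, we construct a model with two nearly independent features on which sufficiently wide SNAMs fail along the whole regularization path. With high probability, every minimizer either has the wrong support or has a larger in-sample estimation error than the zero function. In particular, for every $L\geq 2$ there is a model on which wide SNAM can select and estimate consistently at depth $L+1$, but not at depth $L$.

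## 1 Introduction

Additive models are popular because a fitted model can be read one feature at a time. The neural additive model (Agarwal et al., 2021) learns the effect of each feature with a separate sub-network. Xu, Bu, Chaudhari and Barnett (2022) add a Group LASSO penalty with one group per sub-network, so that whole features can be switched off. The result is SNAM.

Their support recovery theorem (Theorem 4.7 there) concerns the random feature (RF) regime, where the hidden layers stay at initialization. It assumes mutual incoherence: regressing the random features of an irrelevant input on those of the relevant inputs must give a coefficient matrix of norm below one.

Their experiments, however, train all layers, and this changes the penalty. A depth-$L$ sub-network produces an effect of amplitude $t$ with weights of norm about $t^{1/L}$. The Group LASSO on weights is therefore a concave penalty on effects. In parametric regression, concave penalties remove the need for incoherence. Does the jointly trained SNAM inherit this property? If a condition on the design remains, what is it, and how does it depend on depth?

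We show that a condition does remain. It concerns the smoothness of the dependence between features, and the critical Hölder order is
$$\alpha_L=\frac{2}{2L-1}.$$
This is $2/3$ for two-layer and $2/5$ for three-layer sub-networks. All our results concern global minimizers with ReLU activations and squared loss.

1. We prove exact support recovery for non-degenerate designs whose dependence is Hölder of order $\alpha>\alpha_L$ (Theorem 4.3). The effects need only be bounded. Given uniform design constants, the number of irrelevant features enters only through its logarithm.
2. For every $\alpha\le\alpha_L$, including the endpoint, we construct a model on which no penalty level gives wide SNAM both the correct support and a small estimation error (Theorem 5.1). The design density can be uniformly as close to $1$ as desired, and the effect can have any Hölder order below $2$.
3. We deduce that $\alpha_L$ is the exact threshold for simultaneous selection and estimation by wide SNAM, and that consecutive depths are separated (Corollaries 5.2 and 5.3).

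Throughout, we observe $n$ independent copies of $(X,y)$, with $X\in[0,1]^p$ and
$$y=f(X)+\epsilon,\qquad f(X)=b^*+\sum_{j\in S}f_j(X_j).\tag{1}$$
For $j\in S$, the effect $f_j(X_j)$ is bounded, centered and of positive variance. We set $f_j=0$ for $j\notin S$. The noise is independent of $X$, centered and $\sigma$-sub-Gaussian. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the population $L^2$ inner product and norm, and add a subscript $n$ for their sample versions. As in Xu et al., the estimation error of $h$ is $\|h-f\|_n^2$.

## 2 Support Recovery in a Nutshell

For the LASSO and Group LASSO, incoherence conditions are sufficient and essentially necessary for consistent selection (Zhao and Yu, 2006; Bach, 2008). They also underlie the guarantees for sparse additive models (SPAM; Ravikumar et al., 2009) and for RF SNAM.

There are two standard ways to avoid them. In parametric models one can use a concave penalty (Knight and Fu, 2000; Huang et al., 2008; Loh and Wainwright, 2017). Alternatively, one can fit twice and reweight, as Huang et al. (2010) do for splines and Dinh and Ho (2020) do for analytic networks. Hung et al. (2025) and Park et al. (2026) prove selection consistency for other neural additive procedures. We know of no support recovery theorem, or impossibility result, for the global minimizers of the jointly trained SNAM.

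| Method | Non-parametric truth | Trained hidden layers | Single fit | Design condition beyond non-degeneracy |
|---|---|---|---|---|
| LASSO | No | No | Yes | Incoherence |
| SPAM, RF SNAM | Yes | No | Yes | Incoherence |
| Bridge, SCAD, MCP | No | No | Yes | None |
| Adaptive Group LASSO, splines | Yes | No | No | None |
| Adaptive Group LASSO, networks | No | Yes | No | None |
| Jointly trained SNAM (this work) | Yes | Yes | Yes | Hölder order above $\alpha_L$ |

*Table 1: Conditions for support recovery.*

We borrow two ideas. The first is that weight norms induce function norms. Savarese et al. (2019) identified the cost of a shallow univariate ReLU network with a second-order total variation. Nakhleh and Nowak (2026) showed that greater depth only rescales this univariate class. The concavity induced by depth is studied by Kolb et al. (2025) and Ongie and Parhi (2026), among others. Our separation thus holds between architectures that have the same function space.

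The second idea is that smoothing bias in one component can leak into a correlated component. Rice (1986) found this in partial spline models, and van de Geer and Muro (2014) control it in additive models through smoothness of projections. Those works concern estimation rates. Here the leak decides which features are selected.

## 3 Jointly Trained SNAM: Model and Optimality

### 3.1 Model

A sub-network of depth $L\ge2$ and width $m$ computes
$$z_0=x,\qquad z_\ell=(W_\ell z_{\ell-1}+b_\ell)_+\in\mathbb R^m\quad(1\le\ell<L),\qquad h_j(x)=W_Lz_{L-1}.$$
Let $\Theta_j$ collect its weights and biases. With $h=b+\sum_jh_j(X_j)$, SNAM solves
$$\min_{\Theta,b}\ \tfrac12\|y-h\|_n^2+\lambda\sum_{j=1}^p\|\Theta_j\|_2.\tag{2}$$
A *minimizer* always means a global minimizer, which exists for every $\lambda>0$ by coercivity. Its support is $\{j:\hat\Theta_j\ne0\}$. We call SNAM *wide* if $m\ge n^{L-1}$.

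### 3.2 The Penalty in Function Space

Extend a function $g$ on $[0,1]$ by constants, and let $V(g)$ be the total variation of its derivative on $\mathbb R$:
$$V(g)=|g'(0+)|+\mathrm{TV}(g';(0,1))+|g'(1-)|.$$
This seminorm vanishes on constants and satisfies $\|g'\|_\infty\le V(g)/2$.

**Lemma 3.1.**

(a) Every sub-network satisfies $V(h_j)\le\|\Theta_j\|_2^L$.

(b) If $\psi$ is continuous and piecewise linear with at most $N$ pieces, $N\ge2$, then a sub-network of width $N$ computes $\psi-\psi(0)$ with $\|\Theta\|_2^2\le2L\,V(\psi)^{2/L}$.

(c) Any sub-network can be replaced by one of width $n^{L-1}$ with the same values on the sample and no larger norm.

Parts (a) and (b) are versions of the function space results cited above, and Jacot et al. (2022) give a sharper form of (c). We include short proofs for our parametrization. By (c), a minimizer of wide SNAM is a minimizer over all widths.

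### 3.3 Optimality Conditions

For a minimizer $\hat h$, write
$$r=y-\hat h,\qquad R_j=\|\hat\Theta_j\|_2,\qquad \mu=\lambda^{L/(2L-1)}.$$

**Lemma 3.2.** Every minimizer has the following properties, with $C$ depending only on $L$.

(a) $\langle r,1\rangle_n=0$ and $\frac12\|r\|_n^2+\lambda\sum_jR_j\le\frac12\|y\|_n^2$.

(b) $\lambda R_j\le L\langle r,\hat h_j\rangle_n$ for every $j$.

(c) If SNAM is wide, $|\psi|\le1$ and $V(\psi)\le K^2$, then
$$|\langle r,\psi(X_j)\rangle_n|\le C\min\Big\{\mu K^{\alpha_L},\ (\lambda/R_j)^{\frac L{2L-2}}K^{\frac2{L-1}}\Big\}.\tag{3}$$
The second entry is infinite when $R_j=0$.

(d) At any width $m$, suppose in addition that $\psi$ is piecewise linear with at most $N$ pieces, $2\le N\le m$. Then (3) holds after adding $C(\gamma\|r\|_n+\gamma^2)^{1/2}$ to its right side, where $\gamma=\sqrt{N/m}\,(1+R_j)^L$.

Inequality (3) explains the threshold. An unused feature is switched on once a smooth function of it has correlation much larger than $\mu$ with the residual. A relevant feature may leave a residual of size $\mu K^{\alpha_L}$ at frequency $K$. Dependence of Hölder order $\alpha$ can pass a fraction $K^{-\alpha}$ of this residual to the unused feature.

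## 4 Non-Asymptotic Analysis: Recovery without Incoherence

We first require that the effects cannot nearly cancel one another.

**Assumption 4.1 (Non-degeneracy).** For some $\kappa>0$ and all square-integrable $g_1,\dots,g_p$,
$$\mathrm{Var}\Big(\sum_jg_j(X_j)\Big)\ge\kappa\sum_j\mathrm{Var}\,g_j(X_j).$$

The next assumption takes the place of incoherence.

**Assumption 4.2 (Dependence of order $\alpha$).** There is $H<\infty$ such that, for all $s\in S$, $j\ne s$ and square-integrable $g$, the function $x\mapsto\mathbb E[g(X_j)\mid X_s=x]$ has a version whose $C^\alpha[0,1]$ norm is at most $H\|g(X_j)\|$.

Both assumptions hold when $X$ has a positive $C^\alpha$ density $q$ on $[0,1]^p$. Comparison with the uniform law gives $\kappa=\min q/\max q$, and the conditional densities are uniformly $C^\alpha$ in the conditioning variable. Neither $H$ nor $1/\kappa$ needs to be small. For example, a smooth positive density can make an irrelevant $X_2$ close to $2X_1$ with high probability, which violates incoherence for linear features.

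**Theorem 4.3 (Exact support recovery).** Suppose Assumptions 4.1 and 4.2 hold with $\alpha_L<\alpha\le1$. There are constants $C_0,\lambda_0>0$ and a function $a$ with $a(0+)=0$, depending only on $L,\alpha,\kappa,H,\sigma,f$ and the law of $X_S$, for which the following holds with probability at least $1-1/n$. For every $\lambda$ with
$$C_0\Big(\frac{\log(np)}n+\frac1m\Big)^{1/(4L)}\le\lambda\le\lambda_0,\tag{4}$$
every minimizer of (2) has support $S$ and satisfies
$$\|\hat h-f\|_n^2+\sum_j\mathrm{Var}\big(\hat h_j(X_j)-f_j(X_j)\big)\le a(\lambda)+C_0\lambda^{-2L}\sqrt{\frac{\log(np)}n}.\tag{5}$$

The variances in (5) are over a fresh $X$, so the bound also identifies each effect up to a constant. The proof is in Appendix A.2.

## 5 Asymptotic Analysis: The Threshold Is Sharp

### 5.1 A Decoy Feature

Let $u_K(x)=\cos(2\pi Kx)$ and $\mathcal K=\{k_0,2k_0,4k_0,\dots\}$, where $k_0$ is a power of two. Color these frequencies periodically by $\iota(K)\in\{1,\dots,M\}$, with $\iota(K)\equiv\log_2K\pmod M$. Our example has $p=2$, $S=\{1\}$, and
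$$f(x)=\sum_{K\in\mathcal K}K^{-\beta}u_K(x_1),\qquad q(x)=1+2A\sum_{K\in\mathcal K}K^{-\alpha}u_K(x_1)\,u_{\iota(K)}(x_2).\tag{6}$$
Under the density $q$, every frequency of $f$ is weakly correlated with one of $M$ fixed smooth functions of $X_2$. These functions are cheap to represent, while high frequencies of $X_1$ are expensive.

**Theorem 5.1 (Failure along the whole path).** Let $L\ge2$, $0<\alpha\le\alpha_L$ and $0<\beta<2$. There are $\delta,C_0>0$ such that for every $\eta\in(0,\frac12)$ there is a model (1), not depending on $n$, with these properties:

- $p=2$, $S=\{1\}$ and $\epsilon\sim N(0,1)$;
- $X$ has a $C^\alpha$ density $q$ with uniform marginals and $|q-1|\le\eta$;
- $f\in C^\beta$ and $\|f\|_\infty\le\eta\delta$.

With probability at least $1-\eta-o(1)$, simultaneously for all $\lambda>0$, every minimizer of wide SNAM with support $\{1\}$ satisfies
$$\lambda\le C_0n^{-2/L}\qquad\text{and}\qquad\|\hat h-f\|_n>\delta.$$
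Unless $(L,\alpha)=(2,\frac23)$, the probability is $1-o(1)$.

Thus every $\lambda>C_0n^{-2/L}$ gives the wrong support. A smaller $\lambda$ can give the right support only through a fit much worse than the zero function. Since the statement is uniform in $\lambda$, it covers cross-validation and oracle tuning.

It also covers the Group SLOPE variant proposed by Xu et al., with $\lambda=\lambda_1\ge\lambda_2$. That penalty is at most the Group LASSO penalty at level $\lambda_1$, with equality when only one feature is used. Hence any of its minimizers with support $\{1\}$ also minimizes (2).

### 5.2 Threshold and Depth Separation

Say that depth $L$ *recovers* a model if one can choose $\lambda$ and a minimizer of wide SNAM so that the support equals $S$ with probability tending to one and $\|\hat h-f\|_n\to0$ in probability. The choice may depend on the data and on the model.

Let $\mathcal M(\alpha,\beta)$ consist of the models (1) with any fixed $p$, a positive $C^\alpha$ density on the cube, $C^\beta$ effects and standard Gaussian noise.

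**Corollary 5.2 (Sharp threshold).** Let $L\ge2$, $0<\alpha\le1$ and $0<\beta<2$. Depth $L$ recovers every model in $\mathcal M(\alpha,\beta)$ if and only if $\alpha>2/(2L-1)$. In that case $\lambda=n^{-1/(5L)}$ works for all of them.

The threshold is the same for every $\beta<2$.

**Corollary 5.3 (Depth separation).** For every $L\ge2$ there is a two-feature model that is recovered by every depth greater than $L$ and by no depth in $\{2,\dots,L\}$.

## 6 Discussion

Training all layers frees SNAM from mutual incoherence when the dependence between features is smooth enough. It does not give the unconditional selection guarantee that concave penalties enjoy in non-degenerate parametric models. A single coefficient $\lambda$ controls both how much of a relevant effect is left unfitted and how much evidence admits a new feature. Greater depth separates these two levels, and $2/(2L-1)$ measures the separation.

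Several questions remain. We do not analyze the points reached by gradient methods, and we have not optimized the lower end of (4). The counterexample needs wide sub-networks, and it does not exclude a correct support among overfitted solutions. For effects of Hölder order at least $2$, Theorem 4.3 still applies, but we do not know the exact threshold.

## A Proofs of Main Results

### A.1 Proofs in Section 3

**Proof of Lemma 3.1.** (a) Let $g$ be continuous, piecewise linear and extended by constants. The measure $g''$ has total mass zero, so $V(g)$ is twice the mass of its negative part. Write $g=u-v$ with $u,v$ convex and $v''=(g'')^-$. Then $g_+=\max(u,v)-v$, which gives $V(g_+)\le V(g)$.

Consequently, the vector $v_\ell$ of the values of $V$ at the neurons of layer $\ell$ satisfies $\|v_\ell\|_2\le\|W_\ell\|_F\|v_{\ell-1}\|_2$, with $v_0=2$. By the AM–GM inequality,
$$V(h_j)\le2\prod_\ell\|W_\ell\|_F\le2L^{-L/2}\|\Theta_j\|_2^L\le\|\Theta_j\|_2^L.$$

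(b) Write
$$\psi(x)-\psi(0)=\sum_{i\le N}c_i(x-t_i)_+,\qquad t_i\in[0,1),\qquad a:=\sum_i|c_i|\le V(\psi).\tag{7}$$
Assume $a>0$ and put $w=a^{1/L}$. The first layer computes $w\sqrt{|c_i|/a}\,(x-t_i)_+$. If $L=2$, use output weights $w\,\mathrm{sign}(c_i)\sqrt{|c_i|/a}$.

If $L>2$, collect the terms with positive and negative $c_i$ in two neurons, using weights $w\sqrt{|c_i|/a}$. Use $wI_2$ in later hidden layers and $w(1,-1)$ at the output. In both cases each layer has squared norm at most $2w^2$.

(c) Multiply the incoming weights, bias and outgoing weights of neuron $i$ in layer $\ell$ by $\sqrt{t_i}$. Its contributions to the squared norm and to the next layer's pre-activations are then both multiplied by $t_i$.

If the next layer has $m_{\ell+1}$ neurons, preserving its pre-activations on the sample imposes $nm_{\ell+1}$ linear equations on $t\ge0$. Minimizing the squared norm is a linear program, with an optimal solution having at most $nm_{\ell+1}$ nonzero entries. Apply this for $\ell=L-1,\dots,1$, starting from $m_L=1$. ∎

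**Proof of Lemma 3.2.** (a) Optimize the intercept, and compare with the zero model.

(b) For $t<1$, multiply $W_\ell$ by $t$ and $b_\ell$ by $t^\ell$. This multiplies $\hat h_j$ by $t^L$ and leaves norm at most $tR_j$. Compare objectives, divide by $1-t$, and let $t\uparrow1$.

(c) Replace $\psi$ by its linear interpolant at $0$, $1$ and the sample points. The new slopes are averages of $\psi'$ over consecutive intervals, so $V$ does not increase.

Add $\pm t\psi$ to sub-network $j$ as a parallel branch, absorbing its constant in the intercept. Squared norms of parallel branches add. By Lemma 3.1(b), the penalty rises by at most
$$\lambda\Big(\sqrt{R_j^2+2L(tK^2)^{2/L}}-R_j\Big)\le C\lambda\min\big\{(tK^2)^{1/L},\ (tK^2)^{2/L}/R_j\big\}.$$
This is at most $Ct^2$ whenever $t\ge t_0$, where $t_0$ is the minimum in (3). Optimality over all widths gives $t|\langle r,\psi\rangle_n|\le Ct^2$. Take $t=t_0$.

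(d) First make room for the branch. In each hidden layer, set to zero the outgoing weights of the $N$ neurons with the smallest outgoing norms. Each weight matrix changes by at most $\sqrt{N/m}\,R_j$ in Frobenius norm. Since $\|z_\ell\|_2\le C(1+R_j)^\ell$, changing one matrix at a time shows that the output moves by at most $C\gamma$ uniformly.

Delete these neurons and put the branch in their place. With $\zeta^2=\gamma\|r\|_n+\gamma^2$, optimality now gives $t|\langle r,\psi\rangle_n|\le C(t^2+\zeta^2)$ for $t\ge t_0$. Take $t=t_0+\zeta$. ∎

### A.2 Proof of Theorem 4.3

Constants $c,C$ depend only on the quantities listed in the theorem, and not on the choice of $C_0$ or $\lambda_0$. We take $C_0$ large and $\lambda_0$ small. Put $\omega=\sqrt{\log(np)/n}$. By (4), $\omega\lambda^{-2L}\le C_0^{-2L}$ and $m\ge\lambda^{-4L}$.

**Projection on the relevant features.** The space of square-integrable additive functions of $X_S$, including constants, is closed by Assumption 4.1. Let $\Pi$ be the orthogonal projection onto it.

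For a centered $g(X_j)$ with $j\notin S$, write $\Pi g=\sum_{s\in S}\psi_s(X_s)$ with centered components. Then $\kappa\sum_s\|\psi_s\|^2\le\|g\|^2$. The normal equations read $\psi_s=\mathbb E[g-\sum_{s'\ne s}\psi_{s'}\mid X_s]$, so Assumption 4.2 gives
$$\|\psi_s\|_{C^\alpha}\le C\|g\|.\tag{8}$$
We use these continuous versions. They are unique on the support of $X_s$, which almost surely contains the sample.

**Concentration.** Let $\mathcal D$ consist of $1$, $f$, the centered ramps $\rho_{j,t}=(X_j-t)_+-\mathbb E(X_j-t)_+$ for $t\in[0,1]$, and the functions $\Pi\rho_{j,t}$ for $j\notin S$. By (8), these are bounded by $C$ and are $C$-Lipschitz in $t$ in the supremum norm.

Apply sub-Gaussian tail bounds and a union bound on a grid of mesh $1/n$. With probability at least $1-1/n$,
$$|\langle u,v\rangle_n-\langle u,v\rangle|\le C\omega,\qquad|\langle\epsilon,u\rangle_n|\le C\omega\quad(u,v\in\mathcal D),\qquad\|y\|_n\le C.\tag{9}$$
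The rest of the proof is deterministic on this event.

Put $g_j=\hat h_j-\mathbb E\hat h_j(X_j)$ and $e=f-\hat h$. By (7) and Lemma 3.1(a), $g_j$ is a combination of centered ramps whose coefficients have $\ell_1$ norm at most $R_j^L$. In particular, $\|g_j\|\le R_j^L$. Lemma 3.2(a) gives $\sum_jR_j\le C/\lambda$, and it determines the constant term through $\langle r,1\rangle_n=0$. Hence $\hat h$ and $e$ are combinations of $\mathcal D$ with coefficient norm at most $C\lambda^{-L}$.

**Relevant features are kept.** Let $h^\circ$ minimize $\|h-f\|^2+2\lambda\sum_s\|\Theta_s\|_2$ over SNAMs that have mean $b^*$, have width at most $1/\lambda$, and use only features in $S$. Call the minimum $a_0(\lambda)$. It is at most $\mathrm{Var}f(X)$, so $h^\circ$ also has coefficient norm at most $C\lambda^{-L}$. Moreover $a_0(0+)=0$, because piecewise linear functions are dense in each $L^2(X_s)$.

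Comparing $\hat h$ with $h^\circ$ in (2) and using (9),
$$\max\{\|e\|_n^2,\|e\|^2\}\le a_0(\lambda)+C\omega\lambda^{-2L}.$$
Assumption 4.1 gives $\kappa\sum_j\|g_j-f_j\|^2\le\|e\|^2$, and (5) follows. For large $C_0$ and small $\lambda_0$, it also follows that $\|g_s\|\ge\|f_s\|/2$. Thus $R_s\ge c$ for all $s\in S$.

**The residual is nearly orthogonal to Hölder functions.** Let $s\in S$ and $\|\psi\|_{C^\alpha}\le1$. For $K=1,2,4,\dots$, let $I_K\psi$ be the linear interpolant on the grid of mesh $1/K$, and set $I_{1/2}\psi=0$. The difference $I_K\psi-I_{K/2}\psi$ has supremum at most $CK^{-\alpha}$ and seminorm $V$ at most $CK^{2-\alpha}$.

Let $N$ be the largest power of two not exceeding $\lambda^{-L/2}$. Then $\|\psi-I_N\psi\|_\infty\le C\lambda^{\alpha L/2}$. In Lemma 3.2(d) we have $\gamma\le C\lambda^{3L/4}\le C\lambda^{3/2}$. Applying that lemma to the normalized differences with $K\le N$ yields
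$$|\langle r,\psi(X_s)\rangle_n|\le\mu\,\chi(\lambda),\tag{10}$$
where
$$\chi(\lambda)=C\sum_{K=1,2,4,\dots}K^{-\alpha}\min\Big\{K^{\alpha_L},\ \frac{\lambda^{L/(2L-2)}}{\mu}K^{2/(L-1)}\Big\}+C\,\frac{\lambda^{3/4}+\lambda^{\alpha L/2}}\mu.$$
Each term of the series tends to zero with $\lambda$, and the series is dominated by $\sum_KK^{\alpha_L-\alpha}<\infty$. Also $\mu=\lambda^{\alpha_LL/2}\ge\lambda^{2/3}$. Therefore $\chi(0+)=0$.

**Irrelevant features are dropped.** Let $g=\sum_{j\notin S}g_j$. All sums below are over $j\notin S$. Lemma 3.2(a,b) gives
$$\frac\lambda L\sum R_j\le\langle r,\Pi g\rangle_n+\langle r,g-\Pi g\rangle_n.$$
By (8) and (10), the first term is at most $C\chi(\lambda)\mu\sum\|g_j\|$. By (9), the second differs from $\langle e,g-\Pi g\rangle$ by at most
$$C\omega\lambda^{-L}\sum R_j^L\le C\omega\lambda^{-2L}\cdot\lambda\sum R_j\le\frac\lambda{2L}\sum R_j.$$
Since $e+g$ lies in the range of $\Pi$,
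$$\langle e,g-\Pi g\rangle=-\|g-\Pi g\|^2\le-\kappa\sum\|g_j\|^2.$$
Finally, $\mu t\le t^2+\lambda t^{1/L}$ for $t\ge0$, as one checks separately for $t\ge\mu$ and $t<\mu$. Using $\|g_j\|^{1/L}\le R_j$, we obtain
$$\frac\lambda{2L}\sum R_j+\kappa\sum\|g_j\|^2\le C\chi(\lambda)\sum\big(\|g_j\|^2+\lambda R_j\big).$$
For small $\lambda_0$, this forces $R_j=0$ for every $j\notin S$. ∎

### A.3 Proof of Theorem 5.1

We need a standard chaining bound, of the kind used by Mammen and van de Geer (1997).

**Lemma A.1.** Fix $n$ points in $[0,1]$ and a function $f$. Let $\xi$ have independent, centered, $2$-sub-Gaussian entries. With probability at least $1-Cn^{-2}$,
$$|\langle\xi,h-f\rangle_n|\le Cn^{-1/2}\big(t^{3/4}v^{1/4}+t\sqrt{\log n}\big)\tag{11}$$
for all $0<t\le8$, all $v\ge1$, and all $h$ with $\|h-f\|_n\le t$ and $V(h)\le v$.

*Proof.* The convex functions on $[0,1]$ with supremum norm and Lipschitz constant at most one have supremum-norm entropy at most $Cu^{-1/2}$ at radius $u$ (Bronshtein, 1976).

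Fix $t$ and $v$. If $h$ and $h_0$ are admissible, then $V(h-h_0)\le2v$ and $\|h-h_0\|_\infty\le17v$. So $h-h_0$ is $Cv$ times a difference of two such convex functions, and the admissible class has entropy at most $C(v/u)^{1/2}$.

Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation of a sub-Gaussian process, with probability $1-2e^{-z^2}$, by a constant times the sum of its entropy integral and $z$ times its diameter. Applied to the functions $h-f$ together with zero, it gives $Cn^{-1/2}(t^{3/4}v^{1/4}+tz)$.

Take a union bound over $t=2^{3-a}$ and $v=2^b$, for integers $a,b\ge0$, with $z^2=2\log n+a+b$. Since $\sqrt{a+b}\le C(v/t)^{1/4}$, rounding $t$ and $v$ upward proves (11). ∎

**The model and the order of constants.** It suffices to treat $\frac32\le\beta<2$. We use (6) and regard $f$ as a function of $x_1$. Let $T=\log n$, except when $(L,\alpha)=(2,\frac23)$, where $T$ is a constant.

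We choose $\delta$ small, and then $M$, the constant $T$ if present, $A$ and $k_0$ large, in that order. Finally $n\to\infty$. Constants $c,C$ depend only on $L,\alpha,\beta$. Terms $o(\cdot)$ may depend on all fixed parameters, but are uniform in $\lambda$ and in the minimizer.

For large $k_0$ we have $|q-1|\le2A\sum_KK^{-\alpha}\le\eta$ and $\|f\|_\infty\le2k_0^{-\beta}\le\eta\delta$. Also $\|f'\|_\infty\le C$. For $0<a<1$, the bound $\sum_{K\in\mathcal K}K^{-a}\min(1,Kt)\le C_at^a$ shows that $q\in C^\alpha$ and $f'\in C^{\beta-1}$. The marginals of $q$ are uniform.

By orthogonality of the cosines, the variables
$$\xi_\iota=u_\iota(X_2)-A\sum_{K:\,\iota(K)=\iota}K^{-\alpha}u_K(X_1),\qquad1\le\iota\le M,\tag{12}$$
are centered given $X_1$. We will use $V(u_K)=8\pi K^2$ and, by two integrations by parts,
$$\Big|\int_0^1g\,u_K\Big|\le V(g)/K^2.\tag{13}$$

**Functions of $X_2$ that fit noise.** Let $d\le n$ be a power of two. Split $[0,\frac12]$ into $d$ equal intervals, let $\Lambda_a$ be the tent of height one on the $a$-th, and put
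$$\phi_a(x)=\Lambda_a(x)-\Lambda_a(1-x),\qquad B_a=\sum_i\epsilon_i\phi_a(X_{i2}),\qquad w_d=\sum_a\mathrm{sign}(B_a)\,\phi_a.$$
Ties are broken by fair coins. Then $|w_d|\le1$ and $V(w_d)\le Cd^2$.

Given the design, the $B_a$ involve disjoint sets of symmetric errors, so the vector of signs is independent of the design. Moreover $q(x_1,\cdot)$ is even about $\frac12$, while $w_d$ is odd about $\frac12$. Hence, given the signs and the $X_{i1}$, the values $w_d(X_{i2})$ are independent and centered.

We have $\mathbb EB_a^2=n/(3d)$ and $\mathbb EB_a^4\le4(n/d)^2$, so $\mathbb E|B_a|\ge c\sqrt{n/d}$. Therefore $\langle\epsilon,w_d\rangle_n=n^{-1}\sum_a|B_a|$ has mean at least $c\sqrt{d/n}$. Resampling observation $i$ changes this quantity by at most $(|\epsilon_i|+|\epsilon_i'|)/n$, so its variance is at most $2/n$ by the Efron–Stein inequality. It thus falls below half its mean with probability at most $C/d$.

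**The good event.** Outside an event of probability $CM/T+o(1)$, the following all hold.

- **(G1)** $\|\epsilon\|_n,\|y\|_n\le2$, and for every Lipschitz $G$,
$$\Big|\frac1n\sum_iG(X_{i1})-\int_0^1G\Big|\le\sqrt{\frac{\log n}n}\int_0^1|G'|.$$
- **(G2)** Inequality (11) holds at the points $X_{i1}$ with multiplier $\epsilon$, with each $\xi_\iota$, and with each $w_d(X_2)$.
- **(G3)** $\sum_\iota|\langle\epsilon,\xi_\iota\rangle_n|+A\sum_KK^{-\alpha}|\langle\epsilon,u_K(X_1)\rangle_n|\le T/\sqrt n$.
- **(G4)** $\langle\epsilon,w_d(X_2)\rangle_n\ge c\sqrt{d/n}$ for every power of two $d\in[T,n]$.

Here (G1) uses the law of large numbers and the Dvoretzky–Kiefer–Wolfowitz inequality, (G2) is Lemma A.1 applied conditionally, and (G3) is Markov's inequality. When $T$ is constant, choose it so that $CM/T\le\eta$.

On this event, fix any $\lambda$ and any minimizer with support $\{1\}$. Write $R=R_1>0$, $V=V(\hat h)\le R^L$, $e=f-\hat h$ and $\tau=\|e\|_n$. Lemma 3.2(a) gives $\lambda R\le2$ and $\tau\le4$. Define $k>0$ and $\nu$ by
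$$\lambda=k^{-2\beta-(2-\beta)/L}=\nu n^{-2/L},\qquad\text{so that}\qquad\mu=k^{-\beta-\alpha_L}.$$

**Step 1: $k\ge ck_0$.** We may suppose $k\le k_0$. Then $R\le2/\lambda$ is bounded independently of $n$, and so is $V/R$.

Let $g=\hat h-\langle\hat h,1\rangle_n$, so that $\|g\|_\infty\le V$. By Lemma 3.2(a,b),
$$\lambda R/L\le\langle\epsilon,g\rangle_n+\langle f,g\rangle_n-\|g\|_n^2.$$
In particular $V>0$. Applying (G2) to $g/V$ and to $0$ gives $|\langle\epsilon,g\rangle_n|=o(V)$. By (G1) and (13), $\langle f,g\rangle_n\le CVk_0^{-2-\beta}+o(V)$. Also $\langle f,g\rangle_n-\|g\|_n^2\le\|f\|_\infty^2$.

Using $\min(a,b)\le a^{1/L}b^{1-1/L}$, we get
$$\lambda R\le C\min\{Vk_0^{-2-\beta},k_0^{-2\beta}\}+o(R)\le CR\,k_0^{-2\beta-(2-\beta)/L}+o(R).$$
Dividing by $R$ proves the claim. For large $k_0$ we therefore have $k\ge1$ and $k^{-\beta}\le\delta$.

**Step 2: a basic inequality.** Put
$$t=\tau+k^{-\beta},\qquad D=t^2+\lambda R,\qquad Z=t^{3/4}(D/\nu)^{L/4}+t\sqrt{\log n/n}.$$
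Then $t\le5$, $D\le27$ and $(D/\lambda)^L\ge\max\{V,k^{2-\beta}\}$. Hence
$$|\langle\xi,e\rangle_n|\le CZ\quad\text{for every multiplier }\xi\text{ in (G2)}.\tag{14}$$

The truncation $\tilde f=\sum_{K\in\mathcal K,\,K\le k}K^{-\beta}u_K$ satisfies $\|\tilde f-f\|_\infty\le2k^{-\beta}$ and $V(\tilde f)\le Ck^{2-\beta}$. So $|\langle\epsilon,\tilde f-f\rangle_n|\le CZ$ as well. By interpolation and Lemma 3.1, some network agrees with $\tilde f$ on the sample and pays a penalty of at most $Ck^{-2\beta}$. Comparing objectives gives
$$D\le Ck^{-2\beta}+CZ.\tag{15}$$

If $\tau>\delta$, then $\delta^2\le Ck_0^{-2\beta}+C\nu^{-L/4}+o(1)$. For large $k_0$ this gives $\nu\le C_0$, and both conclusions of the theorem hold. It remains to derive a contradiction from $\tau\le\delta$, which we now assume. In particular $t\le2\delta$.

**Step 3: noise is negligible.** Since $r=\epsilon+e$, combining (G4), (3) for $j=2$, and (14) gives
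$$c\sqrt{d/n}\le C\mu d^{\alpha_L}+\min\{\tau,CZ\}\qquad\text{for powers of two }d\in[T,n].\tag{16}$$
Take $d>n/2$ and note that $\mu n^{\alpha_L}=\nu^{L/(2L-1)}$. For small $\delta$ we obtain $\nu\ge c$.

Thus $\lambda\ge c/n$. As $k^{-2\beta}$ is a power of $\lambda$ with exponent below one, $\log n/n=o(k^{-2\beta})$. The second term of $Z$ is then $o(D)$, and (15) becomes
$$D\le Ck^{-2\beta}+Ct^{3/4}(D/\nu)^{L/4}.\tag{17}$$
We also record that
$$D\le Ck^{-2\beta}\quad\text{implies}\quad Z\le Cn^{-1/2}\big(k^{1/2-\beta}+k^{-\beta}\sqrt{\log n}\big).\tag{18}$$

*Case $L\ge3$.* The last term in (17) is at most $Ct^{1/4}D^{(L+1)/4}\le C\delta^{1/4}D$. For small $\delta$, this gives $D\le Ck^{-2\beta}$. Also $\mu\ge cn^{-\alpha_L}\ge cn^{-2/5}$.

*Case $L=2$.* Since $t^{3/4}\le D^{3/8}$, (17) gives $D\le C\max\{k^{-2\beta},\nu^{-4}\}$. Let $c_1$ be a small constant, and suppose that $c_1n\nu^{-4}\ge2T$. The largest power of two $d\le c_1n\nu^{-4}$ then lies in $[T,n]$ and satisfies
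$$\mu d^{2/3}=(\nu d/n)^{2/3}\le c_1^{1/6}\sqrt{d/n}.$$
So (16) gives $Z\ge c\sqrt{d/n}\ge c\max\{\nu^{-2},n^{-1/2}\}$. This is impossible in each of the following cases.

- If $\nu^{-4}\ge k^{-2\beta}$, then $D\le C\nu^{-4}$. Using $\nu\geq c$, we get $Z\le(C\delta^{3/4}+o(1))\nu^{-2}$, with $\delta$ small.
- Otherwise (18) applies. Our supposition gives $\lambda\le Cn^{-3/4}$, so $k$ exceeds a positive power of $n$ and $Z=o(n^{-1/2})$.

Therefore $\nu^{-4}\le CT/n=o(k^{-2\beta})$. It follows that $D\le Ck^{-2\beta}$ and $\mu=(\nu/n)^{2/3}\ge cT^{-1/6}n^{-1/2}$.

Now use $k=\mu^{-1/(\beta+\alpha_L)}$ and $\beta\ge\frac32$. We find $k\le Cn^{4/19}$ for $L\ge3$, and $k\le n^{3/13+o(1)}$ for $L=2$. Together with (18), this shows at every depth that
$$\tau\le Ck^{-\beta},\qquad V\le Ck^{2-\beta},\qquad k^2\sqrt{\log n/n}=o(1),\qquad Z=o(\mu).\tag{19}$$

**Step 4: the frequencies of the residual.** By (19), $\|e'\|_\infty\le Ck^{2-\beta}$, and (G1) gives $\int|e|\le C_1k^{-\beta}$. For $K\in\mathcal K$, (13) gives
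$$\Big|\int e\,u_K-\tfrac12K^{-\beta}\Big|\le V/K^2.\tag{20}$$

Choose $C_2\ge1$ so that $V/K^2\le K^{-\beta}/4$ whenever $K\ge C_2k$. Let $K_*$ be the smallest element of $\mathcal K$ that is at least $C_2k$. By Step 1, $K_*\le Ck$, and so $\int|(eu_{K_*})'|\le Ck^{2-\beta}$. Then (20), (G1) and (19) yield
$$\langle e,u_{K_*}(X_1)\rangle_n\ge ck^{-\beta}.\tag{21}$$

Next choose $c_2>0$ with $c_2^{-\beta}\ge4C_1$. Suppose that $\mathcal K$ has an element not exceeding $c_2k$. The largest such element exceeds $c_2k/2$, and applying (20) to it gives $V\ge ck^{2-\beta}$. Hence $R\ge ck^{(2-\beta)/L}$. The second bound in (3) now gives
$$|\langle r,u_K(X_1)\rangle_n|\le Ck^{-\beta}(K/k)^{2/(L-1)}\qquad(K\in\mathcal K,\ K\le c_2k).\tag{22}$$
If there is no such element, (22) is vacuous.

**Step 5: the decoy must be selected.** Let $\iota=\iota(K_*)$. By (12),
$$\langle r,u_\iota(X_2)\rangle_n=\langle r,\xi_\iota\rangle_n+A\sum_{K:\,\iota(K)=\iota}K^{-\alpha}\langle r,u_K(X_1)\rangle_n.$$
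Every frequency in this sum other than $K_*$ is at most $2^{-M}K_*$ or at least $2^MK_*$. For large $M$, the lower frequencies are covered by (22).

In all remaining terms write $r=\epsilon+e$. The parts containing $\epsilon$ total at most $T/\sqrt n$ in absolute value, by (G3). For the parts containing $e$, use (21) at $K_*$, use $|\langle e,u_K\rangle_n|\le\tau$ above $K_*$, and use (14) for $\xi_\iota$. We obtain
$$\langle r,u_\iota(X_2)\rangle_n\ge Ak^{-\alpha-\beta}\Big(c-C2^{-\alpha M}-C2^{-(\frac2{L-1}-\alpha)M}\Big)-\frac T{\sqrt n}-o(\mu).$$
Since $0<\alpha\le\alpha_L<2/(L-1)$, the bracket is at least $c/2$ for large $M$.

On the other hand, (3) bounds the left side by $CM\mu$. Dividing by $\mu$,
$$cA\,k^{\alpha_L-\alpha}\le CM+\frac T{\mu\sqrt n}+o(1).\tag{23}$$
The left side is at least $cA$. There are three cases.

- If $L\ge3$, then $T/(\mu\sqrt n)=o(1)$, and (23) fails for large $A$.
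- If $L=2$ and $\alpha<\frac23$, the same argument applies when $\mu\ge n^{-2/5}$. When $\mu<n^{-2/5}$, the left side exceeds a positive power of $n$, while the right side is $O((\log n)^{7/6})$.
- If $(L,\alpha)=(2,\frac23)$, the right side is at most $CM+CT^{7/6}+o(1)$, and (23) again fails for large $A$.

This contradiction proves $\tau>\delta$, and Step 2 completes the proof. ∎

### A.4 Proofs in Section 5.2

**Proof of Corollary 5.2.** If $\alpha>\alpha_L$, every model in $\mathcal M(\alpha,\beta)$ satisfies Assumptions 4.1 and 4.2. With $m\ge n^{L-1}$ and $\lambda=n^{-1/(5L)}$, condition (4) holds for large $n$ and the right side of (5) tends to zero. If $\alpha\le\alpha_L$, the model of Theorem 5.1 lies in $\mathcal M(\alpha,\beta)$ and is not recovered. ∎

**Proof of Corollary 5.3.** Take $\alpha=\alpha_L$ and $\beta=\frac32$ in (6). The proof of Theorem 5.1 only requires $M,T,A,k_0$ to be large enough, in that order. One choice therefore serves all depths $2,\dots,L$. Every depth $L'>L$ has $\alpha_{L'}<\alpha$, and so recovers this model by Corollary 5.2. ∎
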